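\documentclass[12pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Bias}{\operatorname{Bias}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Optimal Rates for Linking Tempered WAIC\\ to the WBIC Posterior in Singular Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The information criteria WAIC and WBIC apply to singular statistical models, but they are computed from posterior distributions at different temperatures.
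Hayashi, Kutsuna, and Takamuku proposed estimating the mean of WAIC at inverse temperature $\beta=1$ from the WBIC posterior alone.
For $\beta\ne1$, their formula leaves one term unestimated, the singular fluctuation $\nu(\beta)$.
In this paper, we determine how well this term can be estimated from $k$ draws of the WBIC posterior as the sample size tends to infinity.
For realizable models and $\beta<1$, the least worst-case bias is $k^{-2(1-\beta)/\beta}$ and the least worst-case mean absolute error is $k^{-\min\{1/2,(1-\beta)/\beta\}}$, both up to logarithmic factors.
For $\beta\ge1$, both are infinite for every $k$.
For $\beta>1$, a linear network with one hidden unit already requires exponentially many draws.
The results extend to unrealizable models after $\beta$ is multiplied by a variance ratio.
Hence, at every $\beta\neq1$, no estimator that uses a fixed number of draws and has polylogarithmic fluctuations is asymptotically unbiased for WAIC in all models.
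\end{abstract}

\section{Introduction}\label{sec_intro}

Neural networks, mixtures, and reduced rank regression are singular statistical models: their parameters are not identifiable, and their Fisher information matrices degenerate.
Their Bayesian asymptotics is the subject of singular learning theory~\cite{Wbook1,Wbook2}.

Let $D_n=(X_1,\ldots,X_n)$ be independent observations from a true distribution $q(x)$.
Let $p(x|w)$ be a model and $\varphi(w)$ a prior on a parameter set $\mathcal W$.
Put
\begin{align}
L_n(w)=-\frac1n\sum_{i=1}^n\log p(X_i|w),\qquad L(w)=\E[L_n(w)],
\end{align}
and let $w_0$ minimize $L$.
The posterior at inverse temperature $\beta>0$ is proportional to $e^{-n\beta L_n(w)}\varphi(w)$.
We write $\E_w^\beta$ and $\mathbb V_w^\beta$ for its mean and variance.
The Widely Applicable Information Criterion (WAIC)~\cite{WAIC} and the Widely Applicable Bayesian Information Criterion (WBIC)~\cite{WBIC} are
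\begin{align}
\hat G_n(\beta)&=-\frac1n\sum_{i=1}^n\log\E_w^\beta[p(X_i|w)]+\frac{\beta}{n}V_n(\beta),
& V_n(\beta)&=\sum_{i=1}^n\mathbb V_w^\beta[\log p(X_i|w)],\\
\hat F_n&=\E_w^{\beta_n}[nL_n(w)], & \beta_n&=1/\log n .
\end{align}
The first estimates the generalization loss and the second the free energy.
We call the posterior at $\beta_n$ the \emph{WBIC posterior}.

Hayashi, Kutsuna, and Takamuku~\cite{HKT} asked whether one posterior can serve both criteria.
Their equation for $n\E[\hat G_n(\beta)]$ consists of terms that can be estimated from the WBIC posterior and one further term,
\begin{align}\label{eq_term}
\left(1-\frac1\beta\right)\nu(\beta),
\end{align}
where $\nu(\beta)$ is the singular fluctuation.
This term vanishes at $\beta=1$, which leads to their estimator of WAIC.
For other $\beta$, they estimate it from a second posterior, and they conclude that a joint evaluation is available only at $\beta=1$~\cite[Section~5.3]{HKT}.
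That conclusion concerns one formula.
It leaves open whether a better formula, for example one with higher posterior moments, could supply the term~\eqref{eq_term}.

This study answers the question for estimators based on $k$ draws of the WBIC posterior.
We prove lower bounds on their bias and error, and we construct estimators that attain these bounds up to powers of $\log k$ in general singular models.
There is a critical inverse temperature, equal to one for realizable models.
Below it, $\nu(\beta)$ can be estimated at a polynomial rate, but never without bias.
At or above it, no finite number of draws gives a finite worst-case bias or error.

Earlier work estimates the real log canonical threshold from the WBIC posterior~\cite{WBIC,Imai1}, as well as the singular fluctuation at the sampling temperature $\beta_n$ itself~\cite{Imai2}.
Plummer~\cite{Plummer} relates WAIC and WBIC to derivatives in the temperature.
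These papers give no lower bounds for passing from one temperature to another.
The sample complexity of importance sampling and of partition function estimation is known~\cite{CD,BS}.
Our target is different, because it averages a ratio of partition functions over a Gaussian field.
The closest rates that we know are those for power sums of a discrete distribution~\cite{JVHW}, where the same error exponent occurs for the power $1/\beta$.

We take the method of polynomial approximation and moment matching from~\cite{JVHW,WY}.
The weights in our bias bound are a variant of \v{S}palek's dual polynomial~\cite{Spalek}.
The use of exponentially decaying weights to handle a constraint on total mass follows Bun, Kothari, and Thaler~\cite{BKT}.
Our examples are modeled on Derrida's random energy model~\cite{Derrida}.

Section~\ref{sec_slt} recalls the necessary theory and defines the estimators.
The main theorem is stated in Section~\ref{sec_main} and proved in Section~\ref{sec_proof}.
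Its consequences and limitations are discussed in Section~\ref{sec_discuss}, and Section~\ref{sec_conc} is the conclusion.

\section{Singular Learning Theory and Estimation from the WBIC Posterior}\label{sec_slt}

Put $f(x,w)=\log(p(x|w_0)/p(x|w))$ and $K(w)=\E_X[f(X,w)]$, where $X\sim q$.
Two constants describe the mean of WAIC.

\begin{defi}[Real Log Canonical Threshold]
Let $-\lambda$ be the largest pole of the meromorphic continuation of $\int K(w)^z\varphi(w)\,dw$, and let $m$ be its order.
We call $\lambda$ the real log canonical threshold (RLCT) and $m$ its multiplicity.
\end{defi}

\begin{defi}[Singular Fluctuation]
For fixed $\beta>0$, put $\nu(\beta)=\lim_{n\to\infty}\frac\beta2\E[V_n(\beta)]$.
\end{defi}

\begin{thm}[\cite{WAIC,Wbook2}]\label{thm_mean}
Under the fundamental conditions of Section~\ref{sec_main}, for fixed $\beta>0$,
\begin{align}
n\E[\hat G_n(\beta)]=nL(w_0)+\frac\lambda\beta+\left(1-\frac1\beta\right)\nu(\beta)+o(1).
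\end{align}
\end{thm}

Therefore, extending an estimator of the mean of WAIC from $\beta=1$ to another temperature amounts to estimating
\begin{align}\label{eq_delta}
\Delta(\beta)=\lim_{n\to\infty}n\E[\hat G_n(\beta)-\hat G_n(1)]=\left(\frac1\beta-1\right)(\lambda-\nu(\beta)).
\end{align}

\begin{defi}[$k$-Draw Estimator]\label{def_est}
Given $D_n$, let $w_1,\ldots,w_k$ be independent draws from the WBIC posterior.
A $k$-draw estimator is a sequence of measurable functions $h_n=h_n(D_n,w_1,\ldots,w_k)$.
These functions may depend on $(q,p)$ but not on $\varphi$.
\end{defi}

\begin{rem}
We allow knowledge of $(q,p)$ only to strengthen the lower bounds.
The estimators that we construct are the same for all models.
They use only the matrix $(\log p(X_i|w_j))_{i\le n,\,j\le k}$, which is also the input of the Monte Carlo versions of WBIC and of the estimators in~\cite{HKT,Imai1,Imai2}.
Some restriction on access is needed, because a procedure that can evaluate $p$ and $\varphi$ everywhere can compute any posterior without sampling.
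\end{rem}

\section{Main Theorem}\label{sec_main}

We work under the standard assumptions of~\cite{WAIC,WBIC,HKT}.

\begin{asum}[Fundamental Conditions (FC)]\leavevmode
\begin{enumerate}
\item $\mathcal W$ is a compact subset of a Euclidean space, has interior points, and is defined by finitely many analytic inequalities.
\item $\varphi$ is the product of a nonnegative analytic function and a positive smooth function.
\item $w\mapsto f(\cdot,w)$ is an $L^6(q)$-valued analytic function near $\mathcal W$, and $K$ does not vanish identically on any open set.
\item $\E_X[f(X,w)^2]$ is at most a constant multiple of $K(w)$ wherever $K(w)$ is small.
\end{enumerate}
\end{asum}

Fix $\sigma>0$ and $\Lambda\ge2$.
Let $\mathcal M$ be the class of all triplets $(q,p,\varphi)$ that satisfy FC and
\begin{align}\label{eq_class}
\frac1\Lambda\le\lambda\le\Lambda,\qquad \limsup_{K(w)\downarrow0}\frac{\E_X[f(X,w)^2]}{2K(w)}\le\sigma^2 .
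\end{align}

\begin{rem}
Every triplet with FC and $0<\lambda<\infty$ belongs to such a class.
If $q$ is realizable by the model, one can take $\sigma=1$~\cite[Chapter~6]{Wbook1}.
\end{rem}

Fix also an integer $A\ge0$.
We call an estimator \emph{moderate} if $\E[h_n^2]=O((\log n)^{2A})$ for each triplet in $\mathcal M$.
This allows explicit factors of $\log n$, such as those in the estimator of~\cite{HKT}.
Define
\begin{align}
\Bias_k(\beta)&=\inf_{h\text{ moderate}}\ \sup_{\mathcal M}\ \limsup_{n\to\infty}\,\bigl|\E[h_n]-\nu(\beta)\bigr|,\\
\Err_k(\beta)&=\inf_{h}\ \sup_{\mathcal M}\ \limsup_{n\to\infty}\,\E\bigl|h_n-\nu(\beta)\bigr|,
\end{align}
where $h$ ranges over $k$-draw estimators.
The two upper limits are called the asymptotic bias and the asymptotic error.

All lower bounds come from a linear network with one hidden unit.
For $d\ge3$, let $\mathcal H_d$ consist of the triplets
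\begin{align}\label{eq_family}
q=\mathcal N(0,\sigma^2I_d),\qquad p(\cdot|a,b)=\mathcal N(ab,I_d),\qquad \varphi(a,b)\propto|b|\,\psi(b/|b|).
\end{align}
Here $a\in[-1,1]$, $b\in\R^d$, $1\le|b|\le2$, and $\psi$ is any smooth positive probability density on the unit sphere.
We will see that $\mathcal H_d\subset\mathcal M$ and that $\lambda=1/2$ throughout $\mathcal H_d$.

\begin{thm}[Main Theorem]\label{thm_main}
Let $\beta>0$ and $s=\beta\sigma^2$.
\begin{enumerate}[(i)]
\item Suppose $s<1$, and put $\gamma=(1-s)/s$.
There are constants $c,C>0$ such that, for all large $k$,
\begin{align}
c\,k^{-2\gamma}\sqrt{\log k}&\le\Bias_k(\beta)\le k^{-2\gamma}(\log k)^C,\label{eq_bias}\\
k^{-\min\{\gamma,1/2\}}(\log k)^{-C}&\le\Err_k(\beta)\le k^{-\min\{\gamma,1/2\}}(\log k)^C.\label{eq_err}
\end{align}
The upper bounds are attained by bounded functions of the matrix $(\log p(X_i|w_j))$ that do not depend on the triplet.
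\item If $s\ge1$, then $\Bias_k(\beta)=\Err_k(\beta)=\infty$ for every $k$.
\item Suppose $s>1$, and put $\kappa=(s-1-\log s)/2>0$.
If $d$ is large and $k\le e^{\kappa d/3}$, then both quantities are at least $\kappa d/(5\beta)$ even when $\mathcal M$ is replaced by $\mathcal H_d$.
\end{enumerate}
\end{thm}

The main theorem has the following consequence for WAIC.

\begin{thm}[WAIC at Other Temperatures]\label{thm_app}
Let $\beta\ne1$.
\begin{enumerate}[(i)]
\item Parts (i) and (ii) of Theorem~\ref{thm_main} also hold with $\Delta(\beta)$ as the target in place of $\nu(\beta)$.
\item Let $\tilde G_n$ be a $k$-draw estimator such that $n(\tilde G_n-L_n(w_0))$ is moderate. Then
\begin{align}
\sup_{\mathcal M}\ \limsup_{n\to\infty}\ n\bigl|\E[\tilde G_n]-\E[\hat G_n(\beta)]\bigr|>0 .
\end{align}
If $s<1$, the left side is at least $c\,k^{-2\gamma}\sqrt{\log k}$ for large $k$. If $s\ge1$, it is infinite.
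\end{enumerate}
\end{thm}

\section{Proof of the Main Theorem}\label{sec_proof}

The positive constants $c$ and $C$ may change from line to line.
They depend only on $(\beta,\sigma,\Lambda,A)$.

\subsection{Preliminaries}

We use Watanabe's standard form and his description of the limiting posterior.

\begin{thm}[{\cite[Chapters~4 and~6]{Wbook1}, \cite[Chapters~5 and~6]{Wbook2}}]\label{thm_std}
Assume FC.
There are $\varepsilon_0>0$, a finite disjoint union $\mathcal U$ of closed cubes, a continuous map $u\mapsto w(u)$, and a finite measure $du$ on $\mathcal U$ whose image is the prior restricted to $\{K\le\varepsilon_0\}$, such that the following hold. We write $K(u)=K(w(u))$.
\begin{enumerate}[(a)]
\item The set $\{K(u)>0\}$ is dense, and $f(x,w(u))=a(x,u)\sqrt{K(u)}$, where $a$ is continuous in $u$ and $\E_X[\sup_u a(X,u)^2]<\infty$.
The process $\xi_n(u)=n^{-1/2}\sum_i(\sqrt{K(u)}-a(X_i,u))$ satisfies $\sup_u|\xi_n(u)|=O_p(1)$.
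\item As $N\to\infty$, the integral $\int e^{-NK(u)}du$ is asymptotic to a positive multiple of $N^{-\lambda}(\log N)^{m-1}$.
Under the probability measure proportional to $e^{-NK(u)}du$, the pair $(NK(u),u)$ converges in law to $\mathrm{Gamma}(\lambda,1)\otimes\mu_*$, where $\mu_*$ is carried by $\{K(u)=0\}$.
\item Let $\xi$ be the centered Gaussian process on $\{K(u)=0\}$ with covariance $\E_X[a(X,u)a(X,u')]$. Then
\begin{align}\label{eq_nu0}
\nu(\beta)=\frac12\,\E\left[\frac{\iint\sqrt t\,\xi(u)\,t^{\lambda-1}e^{-\beta t+\beta\sqrt t\xi(u)}\,dt\,\mu_*(du)}{\iint t^{\lambda-1}e^{-\beta t+\beta\sqrt t\xi(u)}\,dt\,\mu_*(du)}\right].
\end{align}
\end{enumerate}
\end{thm}

Let $\mu$ be the law of $v=a(\cdot,u)/(\sqrt2\sigma)\in L^2(q)$ under $\mu_*$.
By~\eqref{eq_class}, it is carried by the unit ball.
Let $g$ be the isonormal process on $L^2(q)$, so that $\E[g(v)g(v')]=\ip v{v'}$.
For a function $F$ on $\R$, write $\mu[F]=\int F(g(v))\,\mu(dv)$.
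With $t\sim\mathrm{Gamma}(\lambda,1)$ and $r=\sqrt{2t}$, define
\begin{align}
S_\lambda(y)=\E[e^{yr}],\qquad Y(x)=S_\lambda(\sqrt s\,x),\qquad \dot Y(x)=\frac{\partial}{\partial s}S_\lambda(\sqrt s\,x).
\end{align}
The substitution $\beta t=r^2/2$ in~\eqref{eq_nu0} gives
\begin{align}\label{eq_nu}
\nu(\beta)=\sigma^2\Psi(\lambda,\mu),\qquad \Psi(\lambda,\mu)=\E\left[\frac{\mu[\dot Y]}{\mu[Y]}\right].
\end{align}

We first identify what the draws reveal about $(\lambda,\mu)$.
Put $N=n\beta_n$ and
\begin{align}
t_{n,j}=N\bigl(L_n(w_j)-L_n(w_0)\bigr),\qquad z_{n,j}=\frac{\sqrt{\beta_n}}\sigma\bigl(f(X_i,w_j)\bigr)_{i\le n}\in\R^n .
\end{align}
The array $\mathcal O_n=(t_{n,j}-t_{n,l},\,|z_{n,j}-z_{n,l}|^2)_{j,l\le k}$ does not involve $w_0$.
It is a function of the matrix $(\log p(X_i|w_j))$.

\begin{lem}\label{lem_limit}
The total variation distance between the WBIC posterior and the probability measure proportional to $e^{-NK(w)}\varphi(w)\,dw$ tends to zero in probability.
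Moreover, $\mathcal O_n$ converges in law to
\begin{align}
\mathcal O=(t_j-t_l,\ \|z_j-z_l\|^2)_{j,l\le k},\qquad z_j=r_jv_j,\quad r_j=\sqrt{2t_j},
\end{align}
where the variables $t_j\sim\mathrm{Gamma}(\lambda,1)$ and $v_j\sim\mu$ are all independent.
\end{lem}

\begin{proof}
On $\mathcal U$, write $t=NK(u)$. Then
\begin{align}\label{eq_std}
N\bigl(L_n(w(u))-L_n(w_0)\bigr)=t-\sqrt{\beta_nt}\,\xi_n(u).
\end{align}
Put $\delta_n=\sqrt{\beta_n}\sup_u|\xi_n(u)|=o_p(1)$.
If $\delta_n\le1$, the ratio of the two unnormalized densities differs from $1$ by at most $\delta_n\sqrt t\,e^{\sqrt t}\le C\delta_ne^{t/2}$.
By Theorem~\ref{thm_std}(b), the mean of $e^{t/2}$ under the probability measure proportional to $e^{-t}du$ tends to $2^\lambda$.
This proves the first claim on $\{K\le\varepsilon_0\}$.
By the uniform law of large numbers, both unnormalized measures give mass at most $e^{-N\varepsilon_0/2}$ to $\{K>\varepsilon_0\}$ with probability tending to one.
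This mass is negligible compared with $N^{-\lambda}$.

Lift the draws to points $u_j\in\mathcal U$.
By the same comparison, the pairs $(NK(u_j),u_j)$ converge jointly to independent copies of the limit in Theorem~\ref{thm_std}(b).
Equation~\eqref{eq_std} gives $t_{n,j}=NK(u_j)+o_p(1)$. Also,
\[
\ip{z_{n,j}}{z_{n,l}}=\frac{\sqrt{NK(u_j)\,NK(u_l)}}{\sigma^2}\cdot\frac1n\sum_{i=1}^na(X_i,u_j)a(X_i,u_l).
\]
The uniform law of large numbers on $\mathcal U\times\mathcal U$ completes the proof.
\end{proof}

Next, we truncate the Gaussian field.
For $\tau\ge2$, let $Y_\tau$ and $\dot Y_\tau$ be $Y$ and $\dot Y$ with their arguments projected onto $[-\tau,\tau]$.
Define $\Psi_\tau$ from them as in~\eqref{eq_nu}.
Since $\tau\ge2$, constant factors can be absorbed into powers $\tau^C$.

\begin{lem}\label{lem_trunc}
Let $s<1$ and $\lambda\in[1/\Lambda,\Lambda]$, and let $\mu$ be carried by the unit ball.
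\begin{enumerate}[(a)]
\item $\tau^{-C}\le Y_\tau\le\tau^Ce^{s\tau^2/2}$ and $|\dot Y_\tau|\le\tau^CY_\tau$.
The functions $\log Y_\tau$ and $\dot Y_\tau/Y_\tau$ are $\tau^C$-Lipschitz in $(\lambda,x)$.
\item If $\|v\|\le1$, then $\E[Y_\tau(g(v))]\le\tau^C$ and $\E[Y_\tau(g(v))^2]\le\tau^C(1+e^{(2s-1)\tau^2/2})$.
\item $|\Psi_\tau(\lambda,\mu)-\Psi(\lambda,\mu)|\le\tau^Ce^{-(1-s)\tau^2/2}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\E_y$ and $\Pp_y$ refer to the density proportional to $r^{2\lambda-1}e^{-r^2/2+yr}$ on $r>0$.
Put $r_*=1/(1+|y|)$.
On $[0,r_*]$, the exponential factor lies between $e^{-2}$ and $e$.
This gives the lower bound in
\begin{align}\label{eq_S}
c(1+|y|)^{-2\Lambda}\le S_\lambda(y)\le C(1+|y|)^{2\Lambda}e^{y^2/2},
\end{align}
and the upper bound follows by completing the square.
It also gives $\Pp_y(r\le\epsilon r_*)\le e^3\epsilon^{2\lambda}$ for $\epsilon\le1$.
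Integration by parts gives $\E_y[r^2]=2\lambda+y\E_y[r]$.
Hence $\E_y[r^2]$ and $\E_y[(\log r)^2]$ are at most $C(1+|y|)^2$.
With $y=\sqrt s\,x$, we have $\dot Y/Y=x\E_y[r]/(2\sqrt s)$ and
\begin{align*}
\partial_y\log S_\lambda&=\E_y[r], & \partial_\lambda\log S_\lambda&=2\E_y[\log r]-2\E_0[\log r],\\
\partial_y\E_y[r]&=\operatorname{Var}_y(r), & \partial_\lambda\E_y[r]&=2\operatorname{Cov}_y(r,\log r).
\end{align*}
These formulas prove (a).
Part (b) follows by integrating $Y_\tau(x)\le\tau^C\exp(s\min\{x^2,\tau^2\}/2)$, because $g(v)$ has variance at most one.

For (c), write
\[
\frac{\mu[\dot Y]}{\mu[Y]}-\frac{\mu[\dot Y_\tau]}{\mu[Y_\tau]}
=\frac1{\mu[Y]}\left(\mu[\dot Y-\dot Y_\tau]-\frac{\mu[\dot Y_\tau]}{\mu[Y_\tau]}\,\mu[Y-Y_\tau]\right).
\]
The expression in parentheses is bounded in absolute value by $\mu[F]$, where $F(x)=|x|^Ce^{sx^2/2}1_{\{|x|>\tau\}}$.
By~\eqref{eq_S} and Jensen's inequality, $1/\mu[Y]\le C(1+W)^{2\Lambda}$, where $W=\int|g(v')|\,\mu(dv')$.
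Fix $v\neq0$ in the unit ball and put $x=g(v/\|v\|)$.
Splitting each $v'$ into components parallel and orthogonal to $v$ gives $W\le|x|+W'$.
Here $W'$ is independent of $x$, and its moments of order at least one are bounded by those of $|x|$.
Since $F(g(v))\le F(x)$, we obtain
\[
\E[(1+W)^{2\Lambda}F(g(v))]\le C\,\E[(1+|x|)^{2\Lambda}F(x)]\le\tau^Ce^{-(1-s)\tau^2/2}.
\]
Integration over $v$ proves (c).
\end{proof}

The array $\mathcal O$ shows neither the origin of the $t_j$ nor that of the $z_j$.
As far as bias is concerned, four extra draws make up for this loss.

\begin{lem}\label{lem_four}
Let $\Gamma$ be the Gram matrix of $v_1,\ldots,v_J$.
Let $F(\lambda,\Gamma)$ be continuous for $\lambda\in[1/\Lambda,\Lambda]$ and positive semidefinite $\Gamma$ with diagonal entries at most one.
For every $\epsilon>0$, there is a bounded continuous function $h$ of the array $\mathcal O$ of $J+4$ draws such that $|\E[h(\mathcal O)]-\E[F(\lambda,\Gamma)]|\le\epsilon$ for all $(\lambda,\mu)$.
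\end{lem}

\begin{proof}
Every polynomial in $\mathcal O$ has a second moment bounded uniformly in $(\lambda,\mu)$.
It therefore suffices to find a polynomial $h$ and then truncate it.
By the Weierstrass theorem and linearity, we may assume that $F=F_1(\lambda)P(\Gamma)$, where $P$ is a monomial.
Suppose that $v_j$ occurs $i_j$ times in $P$, and put $I=\sum_ji_j$.

Take an extra draw $(t_0,z_0)$, and let $\tilde\Gamma$ be the Gram matrix of the vectors $z_j-z_0$.
It is a linear function of $\mathcal O$.
Since $z_0=r_0v_0$, the quantity $P(\tilde\Gamma)$ is a polynomial of degree at most $I$ in $r_0$.
Its coefficients are independent of $t_0$, and its constant term is $P(\Gamma)\prod_jr_j^{i_j}$.

There is a unique polynomial $b_\lambda$ of degree at most $I$ such that
\[
\E[b_\lambda(t_0)r_0^i]=1_{\{i=0\}}\qquad(0\le i\le I).
\]
Indeed, if $b\ne0$ has degree at most $I$, then $b(r^2/2)$ changes sign at most $I$ times on $r>0$.
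Some polynomial in $r$ of degree at most $I$ has the same signs and is not orthogonal to it.
Thus the linear system is nonsingular, and its solution is continuous in $\lambda$. We obtain
\[
\E[P(\Gamma)]=\frac{\E[b_\lambda(t_0)P(\tilde\Gamma)]}{\prod_j\E[r_j^{i_j}]}.
\]
By the Weierstrass theorem in $\lambda$, it remains to estimate each quantity $\lambda^i\E[t_0^lP(\tilde\Gamma)]$ without bias.

Take three more draws, with values $t',t'',t'''$.
The conditional mean $\E[(t_0-t')^l\mid t_0]$ is monic of degree $l$ in $t_0$, with coefficients polynomial in $\lambda$.
By induction, $t_0^l$ is a combination of such conditional means with coefficients polynomial in $\lambda$.
Finally, $t''-t'''$ has moment generating function $(1-x^2)^{-\lambda}$, so
\[
\E[(t''-t''')^{2i}]=\frac{(2i)!}{i!}\,\lambda(\lambda+1)\cdots(\lambda+i-1).
\]
These moments span all polynomials in $\lambda$.
A fixed linear combination of the products $(t''-t''')^{2i}(t_0-t')^lP(\tilde\Gamma)$ is therefore the required estimator.
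\end{proof}

\subsection{Proof of the Upper Bounds}

Let $s<1$.
By Lemma~\ref{lem_limit} and~\eqref{eq_nu}, it suffices to estimate $\Psi(\lambda,\mu)$ by a bounded, almost surely continuous function $h(\mathcal O)$.
The estimator of $\nu(\beta)$ is then $\sigma^2h(\mathcal O_n)$.

\begin{proof}[Proof of the upper bound in~\eqref{eq_bias}]
Put $J=k-4$, and define $\tau$ by $e^{s\tau^2/2}=k^2/(\log k)^B$, where $B$ is a large constant.
By Lemma~\ref{lem_trunc}(a), $\mu[Y_\tau]$ lies in $[y_-,y_+]=[\tau^{-C},\tau^Ce^{s\tau^2/2}]$.
Let $1-yU(y)$ be the Chebyshev polynomial of degree $J$ for this interval, normalized to equal one at $y=0$.
On the interval,
\[
|1-yU(y)|\le2\exp\bigl(-J\sqrt{y_-/y_+}\bigr)\le k^{-2\gamma}
\]
if $B$ and $k$ are large, because $\tau\le C\sqrt{\log k}$.
Lemma~\ref{lem_trunc}(a) and (c) now give
\[
\Bigl|\E\bigl[\mu[\dot Y_\tau]\,U(\mu[Y_\tau])\bigr]-\Psi(\lambda,\mu)\Bigr|\le k^{-2\gamma}(\log k)^C .
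\]
The polynomial $U$ has degree $J-1$.
Expanding it writes the expectation on the left as $\E[F(\lambda,\Gamma)]$, where $F$ is the mean of a bounded continuous function of $\lambda$ and an $\mathcal N(0,\Gamma)$ vector in $\R^J$.
Thus $F$ is continuous, and Lemma~\ref{lem_four} with $\epsilon=k^{-2\gamma}$ applies.
\end{proof}

\begin{proof}[Proof of the upper bound in~\eqref{eq_err}]
Let $\hat\lambda$ be the sample variance of $t_1,\ldots,t_k$, projected onto $[1/\Lambda,\Lambda]$.
This is the sample version of Imai's estimator~\cite{Imai1}.
Let $\bar t$ be the sample mean, and put
\[
\hat r_j=\sqrt{2(t_j-\bar t+\hat\lambda)_+},\qquad I_1=\{j:1\le\hat r_j\le2\},\qquad I_2=\{j:3\le\hat r_j\le4\}.
\]
If either set is empty, output zero.
Otherwise, let $\bar r_i$ and $\bar z_i$ be the averages of $\hat r_j$ and $z_j$ over $I_i$.
Estimate the origin and the directions by
\[
\hat o=\frac{\bar r_2\bar z_1-\bar r_1\bar z_2}{\bar r_2-\bar r_1},\qquad \hat v_j=\frac{z_j-\hat o}{\hat r_j}\quad(j\in I_1).
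\]
Output $\Psi_\tau(\hat\lambda,\hat\mu)$, where $\hat\mu$ is the empirical law of the $\hat v_j$ and $e^{s\tau^2/2}=k$.
Since $\hat o$ is an affine combination of the $z_j$, the Gram matrix of the $\hat v_j$ is a function of $\mathcal O$, and so is the output.
The output is bounded by $\tau^C$.
It is continuous unless some $\hat r_j\in\{1,2,3,4\}$, which has probability zero.

Put $\delta=|\hat\lambda-\lambda|+|\hat\lambda-\bar t|$, so that $\E[\delta^2]\le C/k$.
Outside an event of probability $C/k$, we have $\delta\le1/4$, and each of the intervals $[1,3/2]$ and $[5,7]$ contains at least $ck$ of the $t_j$.
The exceptional event contributes at most $\tau^C/k$ to the error.
Condition on values $t_1,\ldots,t_k$ outside it.
Then $|I_1|,|I_2|\ge ck$, we have $|\hat r_j-r_j|\le2\delta$ on $I_1\cup I_2$, and the $v_j$ are still independent with law $\mu$.

We first replace $\hat v_j$ by $v_j$.
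We have $\hat o=\sum_{j\in I_1\cup I_2}c_jr_jv_j$, with $|c_j|\le C/k$ and $\sum_jc_j\hat r_j=0$. Hence
\[
\E\|\hat o\|^2\le\Bigl(\sum_jc_jr_j\Bigr)^2+\sum_jc_j^2r_j^2\le C(\delta^2+1/k),
\qquad \|\hat v_j-v_j\|\le2\delta+\|\hat o\|.
\]
Let $\bar\mu$ be the empirical law of $(v_j)_{j\in I_1}$.
By Lemma~\ref{lem_trunc}(a), the ratio $\sum_j\dot Y_\tau(x_j)/\sum_jY_\tau(x_j)$ is $\tau^C$-Lipschitz in $\lambda$ and in the maximum norm of $(x_j)$.
The bound on the expected maximum of $k$ Gaussian variables then gives
\begin{align}\label{eq_e1}
|\Psi_\tau(\hat\lambda,\hat\mu)-\Psi_\tau(\lambda,\bar\mu)|\le\tau^C\sqrt{\log k}\,(\delta+\|\hat o\|).
\end{align}

We next replace $\bar\mu$ by $\mu$.
For fixed $g$, put $\chi=\dot Y_\tau-(\mu[\dot Y_\tau]/\mu[Y_\tau])Y_\tau$.
Then $\mu[\chi]=0$, $|\chi|\le\tau^CY_\tau$, and
\[
\frac{\bar\mu[\dot Y_\tau]}{\bar\mu[Y_\tau]}-\frac{\mu[\dot Y_\tau]}{\mu[Y_\tau]}
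=\frac{\bar\mu[\chi]}{\mu[Y_\tau]}+\frac{\bar\mu[\chi]\,(\mu[Y_\tau]-\bar\mu[Y_\tau])}{\mu[Y_\tau]\,\bar\mu[Y_\tau]}.
\]
The first term has mean zero over the $v_j$.
By the Cauchy--Schwarz inequality, the second has mean absolute value at most $\tau^C\mu[Y_\tau^2]/k$.
Averaging over $g$ with Lemma~\ref{lem_trunc}(b) yields
\begin{align}\label{eq_e2}
|\E[\Psi_\tau(\lambda,\bar\mu)]-\Psi_\tau(\lambda,\mu)|\le\tau^C(k^{-1}+k^{-\gamma}).
\end{align}
Changing one $v_j$ to $v_j'$ changes $\Psi_\tau(\lambda,\bar\mu)$ by at most $\tau^Ck^{-1}\E[Y_\tau(g(v_j))+Y_\tau(g(v_j'))]$, where the mean is over $g$.
By Lemma~\ref{lem_trunc}(b) and the Efron--Stein inequality, the variance of $\Psi_\tau(\lambda,\bar\mu)$ is at most $\tau^C/k$.
Finally, $|\Psi_\tau-\Psi|\le\tau^Ck^{-\gamma}$ by Lemma~\ref{lem_trunc}(c).
Together with~\eqref{eq_e1} and~\eqref{eq_e2}, these bounds give a total error of at most $(\log k)^C(k^{-1/2}+k^{-\gamma})$.
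\end{proof}

\subsection{Proof of the Lower Bounds}

In the family~\eqref{eq_family}, put $y=a|b|$ and $\theta=b/|b|$. Then
\[
f=y^2/2-y\ip\theta x,\qquad K=y^2/2,\qquad \E_X[f^2]=2\sigma^2K+K^2 .
\]
Under the prior, $\theta$ has density $\psi$ and is independent of $(y,|b|)$.
The latter pair has density proportional to $|b|^{d-1}$ on $|y|\le|b|$.
Thus FC holds, $\lambda=1/2$, and $\mathcal H_d\subset\mathcal M$.

The measure $\mu$ is the law of the function $x\mapsto\pm\ip\theta x/\sigma$, with a symmetric sign.
Since $S_{1/2}(x)+S_{1/2}(-x)=2e^{x^2/2}$, equation~\eqref{eq_nu} becomes $\nu(\beta)=\sigma^2\Psi(\psi)$, where
\begin{align}\label{eq_psi}
\Psi(\psi)=\E\left[\frac{\int\frac12\ip g\theta^2e^{s\ip g\theta^2/2}\,\psi(d\theta)}{\int e^{s\ip g\theta^2/2}\,\psi(d\theta)}\right],\qquad g\sim\mathcal N(0,I_d).
\end{align}
This formula defines $\Psi(\psi)$ for every probability measure on the sphere.
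The ratio is at most $|g|^2/2$, so $\Psi$ is continuous under weak convergence.

For $\alpha\in[0,\infty)^M$, write $|\alpha|=\sum_j\alpha_j$, and let $\Sigma=\{\alpha:|\alpha|\le1\}$.
Given probability measures $\psi_0,\ldots,\psi_M$ on the sphere, put
\begin{align}
\psi_\alpha=(1-|\alpha|)\psi_0+\sum_{j=1}^M\alpha_j\psi_j,\qquad H(\alpha)=\Psi(\psi_\alpha)\qquad(\alpha\in\Sigma).
\end{align}
A \emph{label drawn from $\alpha$} takes the values $0,1,\ldots,M$ with probabilities $1-|\alpha|,\alpha_1,\ldots,\alpha_M$.

\begin{lem}\label{lem_reduce}\leavevmode
\begin{enumerate}[(a)]
\item Suppose that a moderate $k$-draw estimator has asymptotic bias at most $\sigma^2\epsilon$ on $\mathcal H_d$.
Then some polynomial $P$ of total degree at most $k+A$ satisfies $|P-H|\le\epsilon$ on $\Sigma$.
\item Suppose that a $k$-draw estimator has asymptotic error at most $\sigma^2\epsilon$ on $\mathcal H_d$.
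Let $\alpha^0,\alpha^1$ be random points of $\Sigma$ with finitely many values.
Let $\mathrm{TV}$ be the total variation distance between the laws of $k$ conditionally independent labels drawn from $\alpha^0$ and from $\alpha^1$.
Then, for all real $m_0,m_1$,
\[
2\epsilon\ge|m_1-m_0|(1-\mathrm{TV})-\E|H(\alpha^0)-m_0|-\E|H(\alpha^1)-m_1| .
\]
\end{enumerate}
For fixed $(k,M,\epsilon)$, both conclusions are preserved under pointwise limits of $H$.
\end{lem}

\begin{proof}
A sequence of polynomials of bounded degree that is pointwise bounded on $\Sigma$ has a convergent subsequence.
This proves the last assertion for (a), and for (b) it is immediate.
By weak approximation, we may therefore assume that all $\psi_j$ have smooth positive densities.

Let $\mathbb Q_\alpha$ be the law under which $D_n\sim q^n$ and, independently, the draws are independent with density proportional to $e^{-NK}\varphi$, where $\varphi$ corresponds to $\psi_\alpha$.
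Under $\mathbb Q_\alpha$, the $\theta_j$ have law $\psi_\alpha$.
They are independent of all other variables, whose law does not depend on $\alpha$.
Thus $\mathbb Q_\alpha$ is obtained from $k$ labels by a randomization that does not depend on $\alpha$.
By Lemma~\ref{lem_limit}, it is within $o(1)$ of the true law in total variation.
Part (b) now follows from the triangle inequality and Le Cam's inequality, which gives $\E_0|h-m_0|+\E_1|h-m_1|\ge|m_1-m_0|(1-\mathrm{TV}-o(1))$ for $h=h_n/\sigma^2$.

For (a), let $\bar X$ be the mean of the data.
The true law has density $Z_\alpha^{-k}\prod_{j=1}^k\exp(Ny_j\ip{\theta_j}{\bar X})$ with respect to $\mathbb Q_\alpha$.
Here $Z_\alpha$ is the conditional $\mathbb Q_\alpha$-mean of one factor given $D_n$, and it is affine in $\alpha$.
Under $\mathbb Q_\alpha$, given $|b|$, the variable $y$ is a symmetrically truncated $\mathcal N(0,1/N)$ variable. Hence
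\begin{align}\label{eq_Za}
1\le Z_\alpha\le\exp(N|\bar X|^2/2),\qquad N|\bar X|^2\sim\beta_n\sigma^2\chi^2_d .
\end{align}
Let $U(z)$ be the Taylor polynomial of degree $A$ of $z^{-k}$ at $z=1$.
For large $n$, define
\[
P_n(\alpha)=\E[h_nZ_\alpha^kU(Z_\alpha)]=\E_{\mathbb Q_\alpha}\Bigl[h_nU(Z_\alpha)\prod_{j=1}^ke^{Ny_j\ip{\theta_j}{\bar X}}\Bigr].
\]
The last expression is a polynomial in $\alpha$ of degree at most $k+A$.
Each term in its expansion is integrable, by~\eqref{eq_Za} and because the ratios of the densities $\psi_j$ are bounded.
For $z\ge1$, we have $1-z^kU(z)=O(z^k(z-1)^{A+1})$.
Therefore~\eqref{eq_Za} and the Cauchy--Schwarz inequality give, for each $\alpha$,
\[
|P_n(\alpha)-\E[h_n]|=O\bigl((\log n)^A\beta_n^{A+1}\bigr)\to0 .
\]
Any subsequential limit of $P_n/\sigma^2$ has the required property.
\end{proof}

When $s\ge1$, a component of the prior that the draws almost never visit can dominate $\nu(\beta)$.

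\begin{proof}[Proof of Theorem~\ref{thm_main}(ii) and (iii)]
Take $M=1$.
Let $\psi_0$ be the point mass at the first basis vector, and let $\psi_1$ be uniform on the unit sphere of its orthogonal complement.
Write $g=(g_1,g')$ and $Z=\int e^{s\ip g\theta^2/2}\psi_1(d\theta)\ge1$. Then
\[
H(\alpha)=\E\left[(1-W_\alpha)\frac{g_1^2}2+W_\alpha\,\partial_s\log Z\right],\qquad
W_\alpha=\frac{\alpha Z}{(1-\alpha)e^{sg_1^2/2}+\alpha Z}.
\]
The function $\log Z$ is convex and increasing in $s|g'|^2$, and it vanishes at zero.
Thus $W_\alpha$ and $\partial_s\log Z$ both increase with $|g'|$, and they are positively correlated given $g_1$. It follows that
\begin{align}\label{eq_cold}
H(0)=\tfrac12,\qquad \E[W_\alpha]H(1)\le H(\alpha)\le H(1)+\tfrac12,\qquad H(1)\ge\E[\log Z]/s .
\end{align}

Put $k'=k+A$ and $\alpha_*=1/(8k'^2)$.
Suppose that $Z/k'^2\to\infty$ in probability as $d\to\infty$, where $k$ may depend on $d$.
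Then $H(1)\to\infty$ and $H(\alpha_*)\ge(1-o(1))H(1)$.
In Lemma~\ref{lem_reduce}(b), the points $0$ and $\alpha_*$ give $\mathrm{TV}\le k\alpha_*\le1/8$, so $2\epsilon\ge\frac78(H(\alpha_*)-\frac12)$.
In Lemma~\ref{lem_reduce}(a), Markov's inequality $\max|P'|\le2k'^2\max|P|$ on $[0,1]$ gives
\[
H(\alpha_*)-\tfrac12-2\epsilon\le P(\alpha_*)-P(0)\le\tfrac14\bigl(H(1)+\tfrac12+\epsilon\bigr).
\]
In both cases, $\epsilon\ge H(1)/4$ for large $d$.

It remains to bound $Z$ from below.
As $d\to\infty$, we have $|g'|^2/d\to1$, and the law of $\ip g\theta$ under $\psi_1$ tends to $\mathcal N(0,1)$.
If $s\ge1$, then $e^{sx^2/2}$ has infinite mean under this limit, so $Z\to\infty$ in probability by Fatou's lemma.
This proves (ii).

Now let $s>1$.
The variable $\ip g\theta^2/|g'|^2$ has law $\mathrm{Beta}(1/2,(d-2)/2)$ under $\psi_1$.
It exceeds $1-1/s$ with probability $s^{-d/2}e^{o(d)}$.
Restricting the integral to this event gives $\log Z\ge(\kappa-o_p(1))d$.
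Thus $Z/k'^2\to\infty$ if $k\le e^{\kappa d/3}$, and~\eqref{eq_cold} gives $\sigma^2H(1)/4\ge\kappa d/(5\beta)$ for large $d$.
This proves (iii).
\end{proof}

From now on, let $s<1$.
For $1\le j\le M$, let $\psi_j$ be the point mass at the $j$th basis vector.
Let $\psi_0$ be uniform on the remaining $d-M$ basis vectors.
Put
\[
Y_j=e^{sg_j^2/2},\quad \dot Y_j=\tfrac12g_j^2Y_j\quad(j\ge1),\qquad
Y_0=\E[Y_1]=(1-s)^{-1/2},\quad \dot Y_0=\E[\dot Y_1]=\tfrac12(1-s)^{-3/2}.
\]
Let $d\to\infty$.
The denominator in~\eqref{eq_psi} is at least one, so the law of large numbers in $L^1$ shows that $\Psi(\psi_\alpha)$ converges to
\begin{align}\label{eq_H}
H(\alpha)=\E\left[\frac{\dot Z}{Z}\right],\qquad
Z=(1-|\alpha|)Y_0+\sum_{j=1}^M\alpha_jY_j,\qquad
\dot Z=(1-|\alpha|)\dot Y_0+\sum_{j=1}^M\alpha_j\dot Y_j .
\end{align}
Hence Lemma~\ref{lem_reduce} applies to this $H$ whenever the bias or error bound holds on all of $\mathcal M$.

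Since $Z\ge1$, we have $0\le H\le\dot Y_0$.
Moreover, $H$ is $C$-Lipschitz on $\Sigma$ for the $\ell^1$ norm, uniformly in $M$.
Indeed,
\[
\partial_jH=\E\bigl[(\dot Y_j-\dot Y_0)/Z-\dot Z(Y_j-Y_0)/Z^2\bigr],
\]
and $\dot ZY_j/Z^2\le(\dot Z-\alpha_j\dot Y_j)Y_j+\dot Y_j$ has bounded mean by independence.
We put $H=0$ outside $\Sigma$.

We now construct two laws for the weights $\alpha_j$ that polynomials of low degree cannot distinguish.

\begin{lem}\label{lem_dual}
Let $J\ge2$, $\mathcal X=\{2,3\}\cup\{1,4,\ldots,J^2\}$, and $Q(u)=\prod_{x\in\mathcal X}xu/(1+xu)$.
There are an absolute constant $C_1$, a number $\Omega\in[1,C_1]$, and probability measures $\rho_0,\rho_1$ on $\mathcal X\cup\{0\}$ with the same first $J$ moments, such that
\begin{align}\label{eq_dual}
\Omega\int\frac{(\rho_0-\rho_1)(dx)}{1+xu}=Q(u),\qquad \int xe^{x/(2J)}\rho_i(dx)\le C_1\quad(i=0,1).
\end{align}
\end{lem}

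\begin{proof}
Partial fractions give $Q(u)=\sum_{x\in\mathcal X\cup\{0\}}\omega_x/(1+xu)$, with
\[
\omega_0=1,\qquad \omega_x=-\prod_{x'\in\mathcal X\setminus\{x\}}\frac{x'}{x'-x}.
\]
Since $Q$ vanishes to order $J+2$ at zero, $\sum_x\omega_xx^l=0$ for $0\le l\le J+1$.
For $1\le j\le J$,
\[
|\omega_{j^2}|=\frac{6}{|(j^2-2)(j^2-3)|}\cdot\frac{2(J!)^2}{(J-j)!(J+j)!},
\qquad
\frac{(J!)^2}{(J-j)!(J+j)!}=\prod_{i=1}^j\Bigl(1-\frac j{J+i}\Bigr)\le e^{-j^2/(2J)}.
\]
The weights $\omega_2$ and $\omega_3$ are bounded uniformly in $J$, because the corresponding infinite products converge.
Hence $|\omega_x|\le C_0x^{-2}e^{-x/(2J)}$ on $\mathcal X$, with an absolute constant $C_0$.
Let $\Omega\rho_0$ and $\Omega\rho_1$ be the positive and negative parts of $\omega$.
The claims follow from $\omega_0=1$ and $\sum_{x\in\mathcal X}1/x<3$.
\end{proof}

The next lemma shows that $H$ does distinguish these two laws.

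\begin{lem}\label{lem_gap}
Let $\log k\le J\le k$, $k^{-3}\le\eta\le1/(6kJ)$, and $M=\lfloor1/(6C_1\eta)\rfloor$.
Let $\alpha^i=\eta(x_1,\ldots,x_M)$, where the $x_j$ are independent with law $\rho_i$.
For large $k$,
\begin{align}
\E[e^{3k|\alpha^i|}]\le e^{k/2},\qquad \E[H(\alpha^1)]-\E[H(\alpha^0)]\ge c\,\eta^\gamma\sqrt{\log k}.
\end{align}
\end{lem}

\begin{proof}
Since $3k\eta\le1/(2J)$, equation~\eqref{eq_dual} gives $\E[e^{3k\eta x_j}]\le1+3k\eta C_1$ under either law.
This proves the first inequality.
It also shows that a sum of at most $M$ independent coordinates, each with either law, exceeds $1/2$ with probability at most $e^{-k}$.

We claim that, for every $\alpha'\in[0,\infty)^{M-1}$ with $|\alpha'|\le1/2$,
\begin{align}\label{eq_one}
\Omega\int H(\eta x,\alpha')\,(\rho_1-\rho_0)(dx)\ge c\,\eta^{1/s}\sqrt{\log(1/\eta)}.
\end{align}
All points in this integral lie in $\Sigma$, because $\eta J^2\le1/6$.
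Let $z$ and $\dot z$ be the values of $Z$ and $\dot Z$ at $(0,\alpha')$.
Put $y=Y_1-Y_0$ and $\dot y=\dot Y_1-\dot Y_0$.
The pairs $(z,\dot z)$ and $(y,\dot y)$ are independent, and
\[
z\ge\max\{1,Y_0/2\},\qquad \dot z\ge0,\qquad \E[z]=Y_0,\qquad \E[\dot z]=\dot Y_0 .
\]
By~\eqref{eq_dual} and the identity
\[
\frac{\dot z+\eta x\dot y}{z+\eta xy}=\frac{\dot y}y-\Bigl(\frac{\dot y}y-\frac{\dot z}z\Bigr)\frac1{1+x\eta y/z},
\]
the left side of~\eqref{eq_one} equals
\begin{align}\label{eq_exact}
\E\left[\Bigl(\frac{\dot y}y-\frac{\dot z}z\Bigr)Q\Bigl(\frac{\eta y}z\Bigr)\right].
\end{align}

Fix an integer $l>1/s+1$, so that $l\le J$ for large $k$.
The argument $u=\eta y/z$ is at least $-2\eta$, and hence $xu\ge-1/3$ for all $x\in\mathcal X$.
Each factor of $Q(u)$ is therefore at most $\min\{1,\frac32x|u|\}$ in absolute value.
Using the second bound for the $l$ smallest nodes gives
\[
|Q(u)|\le C\min\{1,|u|^l\}.
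\]
Also, $Q(u)\ge0$ for $u\ge0$, and $Q(u)\ge\exp(-\sum_{x\in\mathcal X}1/x)\ge e^{-3}$ for $u\ge1$.
The Gaussian tail estimate gives
\begin{align}\label{eq_tail}
c\,t^{-1/s}(\log t)^{-1/2}\le\Pp(Y_1>t)\le C\,t^{-1/s}(\log t)^{-1/2}\qquad(t\ge2).
\end{align}

Choose a constant $y_*>0$ such that $\dot y\ge0$ whenever $y\ge y_*$.
On $\{y<y_*\}$, both $y$ and $\dot y$ are bounded, so this event contributes at most $C\eta^l$ in absolute value to~\eqref{eq_exact}.
On $\{y\ge y_*\}$, independence and~\eqref{eq_tail} bound the contribution of $\dot z/z$ in absolute value by
\[
C\,\E[\min\{1,(\eta Y_1)^l\}]=C\eta^l\int_0^{1/\eta}lt^{l-1}\Pp(Y_1>t)\,dt\le\frac{C\eta^{1/s}}{\sqrt{\log(1/\eta)}}.
\]
On the same event, the term with $\dot y/y$ is nonnegative.
Restrict it to $\{z\le2Y_0,\ Y_1\ge3Y_0/\eta\}$.
For large $k$, on this smaller event we have $u\ge1$ and
\[
\frac{\dot y}y\ge\frac{\log Y_1}s-\frac{\dot Y_0}{Y_1}\ge\log(1/\eta).
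\]
Since $\Pp(z\le2Y_0)\ge1/2$, this term contributes at least $c\,\eta^{1/s}\sqrt{\log(1/\eta)}$.
It dominates the other two contributions, which proves~\eqref{eq_one}.

Now change the laws of the $M$ coordinates from $\rho_0$ to $\rho_1$ one at a time.
The function $H$ is symmetric and bounded.
By~\eqref{eq_one}, each change increases its mean by at least $c\,\eta^{1/s}\sqrt{\log k}-Ce^{-k}$.
Since $M\ge c/\eta$ and $\eta\ge k^{-3}$, summing the increases proves the lemma.
\end{proof}

\begin{proof}[Proof of the lower bound in~\eqref{eq_bias}]
Since $A$ is fixed, Lemma~\ref{lem_reduce}(a) reduces the claim to the following statement.
If $P$ has degree at most $k$ and $|P-H|\le\epsilon\le1$ on $\Sigma$ for a suitable $M$, then $\epsilon\ge c\,k^{-2\gamma}\sqrt{\log k}$.

Apply Lemma~\ref{lem_gap} with $J=k$ and $\eta=1/(6k^2)$.
The matching moments give $\E[P(\alpha^0)]=\E[P(\alpha^1)]$.
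We must control $P$ where $\alpha^i$ leaves $\Sigma$.
We have $|P|\le C$ on $\Sigma$.
The extremal growth property of Chebyshev polynomials, applied along the ray through $\alpha$, gives
\[
|P(\alpha)|\le C(4|\alpha|)^k\le Ce^{2k|\alpha|}\le Ce^{-k}e^{3k|\alpha|}\qquad(|\alpha|>1).
\]
Thus $\E[|P(\alpha^i)|1_{\{|\alpha^i|>1\}}]\le Ce^{-k/2}$, and
\[
2\epsilon+Ce^{-k/2}\ge\E[H(\alpha^1)]-\E[H(\alpha^0)]\ge c\,k^{-2\gamma}\sqrt{\log k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound in~\eqref{eq_err}]
First take $M=1$.
The function $H$ is continuous, with $H(0)=1/(2-2s)$ and $H(1)=1/2$.
It therefore takes different values at the ends of some closed interval inside $(0,1)$.
Divide this interval into $\lceil C\sqrt k\rceil$ equal pieces.
On one of them, the values of $H$ at the two ends differ by at least $c/\sqrt k$.
If $C$ is large, Pinsker's inequality gives $\mathrm{TV}\le1/2$ for these two points.
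Lemma~\ref{lem_reduce}(b) yields $\Err_k(\beta)\ge c/\sqrt k$, which suffices when $\gamma\ge1/2$.

Let $\gamma<1/2$.
Apply Lemma~\ref{lem_gap} with $J=\lceil\log k\rceil$ and $\eta=1/(6kJ^2)$.
Then $\alpha_j^i\le1/(6k)$, and $b=\E|\alpha^i|\le1/6$ does not depend on $i$.
In particular, $\sum_j\E[(\alpha^i_j)^2]\le1/k$. Put
\[
\tilde\alpha^i=\frac{\alpha^i}{1-b+|\alpha^i|}\in\Sigma,\qquad m_i=\E[H(\alpha^i)].
\]
The map $\alpha^i\mapsto H(\tilde\alpha^i)$ is $C$-Lipschitz for the $\ell^1$ norm, so its variance is at most $C/k$ by the Efron--Stein inequality.
The $\ell^1$ distance between $\tilde\alpha^i$ and $\alpha^i$ is at most $\bigl||\alpha^i|-b\bigr|$, whose mean is at most $k^{-1/2}$.
Also, $\Pp(\alpha^i\notin\Sigma)\le e^{-k}$. Hence
\[
\E|H(\tilde\alpha^i)-m_i|\le Ck^{-1/2}.
\]

To bound $\mathrm{TV}$, generate Poisson counts of the labels $0,\ldots,M$, independent given $\alpha^i$, with means $2k(1-b),2k\alpha_1^i,\ldots,2k\alpha_M^i$.
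Their sum is at least $k$ with probability $1-o(1)$.
On this event, the first $k$ labels in a random ordering are conditionally independent draws from $\tilde\alpha^i$.
The count of the label $0$ has the same law for both $i$.
The other counts are independent Poisson mixtures, whose random means lie in $[0,1/3]$ and have the same first $J$ moments for both $i$.
Expanding the Poisson probabilities in powers of the mean bounds the distance for one count by $\sum_{l>J}(2/3)^l/l!\le1/J!$.
Therefore $\mathrm{TV}\le M/J!+o(1)\to0$.
Lemmas~\ref{lem_reduce}(b) and~\ref{lem_gap} give
\[
\Err_k(\beta)\ge c\,k^{-\gamma}(\log k)^{1/2-2\gamma}-Ck^{-1/2}.
\]
The first term dominates, which completes the proof of Theorem~\ref{thm_main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_app}]
The estimator $\hat\lambda$ has error $O(k^{-1/2})$, and Lemma~\ref{lem_four} estimates $\lambda$ with arbitrarily small bias.
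The upper bounds in (i) thus follow from~\eqref{eq_delta}.
All lower bounds were proved on the families $\mathcal H_d$, where $\lambda=1/2$.
There $\Delta(\beta)$ is a fixed nonconstant affine function of $\nu(\beta)$, so the lower bounds transfer.

For (ii), note that $L_n(w_0)$ depends only on $(q,p)$ and the data, and has mean $L(w_0)$. Hence
\[
h_n=\frac{n(\tilde G_n-L_n(w_0))-1/(2\beta)}{1-1/\beta}
\]
is a moderate $k$-draw estimator.
By Theorem~\ref{thm_mean}, its asymptotic bias for $\nu(\beta)$ on $\mathcal H_d$ is the upper limit in (ii) divided by $|1-1/\beta|$.
The lower bounds on the bias now apply.
Positivity for small $k$ follows because an estimator may ignore some of its draws.
\end{proof}

\section{Discussion}\label{sec_discuss}

We comment on the sampling cost, the case $\beta=1$, and the scope of the results.

\subsection{On the Number of Draws}

Consider realizable models and $\beta<1$.
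Up to logarithmic factors, the number of draws needed for a worst-case error $\epsilon$ is
\begin{align}
\epsilon^{-\max\{2,\ \beta/(1-\beta)\}}.
\end{align}
The usual Monte Carlo rate thus holds up to $\beta=2/3$, while at $\beta=0.9$ the cost is already $\epsilon^{-9}$.
A worst-case bias $\epsilon$ needs $\epsilon^{-\beta/(2-2\beta)}$ draws, again up to logarithmic factors.
Both exponents come from~\eqref{eq_tail}: cooling the posterior multiplies the weight of each direction by a factor with tail index $1/\beta$.
A small RLCT does not prevent this effect, since $\lambda=1/2$ in all of our examples.

\subsection{The Role of Inverse Temperature One}

For realizable models, $\beta=1$ is exactly the critical value in Theorem~\ref{thm_main}.
The limiting mean $2\nu(1)$ of the WAIC penalty $V_n(1)$ therefore cannot be estimated from a fixed number of WBIC draws with finite worst-case bias.
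The approach of~\cite{HKT} avoids this obstruction because $\nu(1)$ cancels between the penalty and the training loss.
Theorem~\ref{thm_app} shows that no moderate estimator can replace this cancellation at any other temperature, however close to one.
If $\sigma>1$, the critical value moves down to $1/\sigma^2$.
The worst-case bias for $\Delta(\beta)$ is then infinite on both sides of $\beta=1$.

\subsection{Applications and Limitations of the Main Theorem}

If $\beta\sigma^2<1$, the estimator in the proof of~\eqref{eq_err} recovers the constant $\nu(\beta)$ from a single dataset, as $n\to\infty$ and then $k\to\infty$.
The usual estimator $\beta V_n(\beta)/2$ has the correct limiting mean, but its limit is in general random.
By~\eqref{eq_delta}, one WBIC run can thus estimate the average gain or loss from tempering in this range.

The results have three limitations.
First, they concern the worst case over models, with $k$ fixed as $n\to\infty$.
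They do not exclude consistency in each fixed model when $k$ grows with $n$, for example by importance reweighting.
Second, the estimator with optimal bias may have a very large variance, so it shows what is possible and is not a practical proposal.
Third, the powers of $\log k$ in the upper and lower bounds do not match.

\section{Conclusion}\label{sec_conc}

We found the optimal exponents for the bias and the error in estimating the singular fluctuation from the WBIC posterior, and the critical temperature at which both become infinite.
These results determine how far the link between WAIC and WBIC extends beyond $\beta=1$.
The exact logarithmic factors remain open.

\end{document}
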